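\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\rd}{{\rm d}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\mm}{{\mathfrak m}_\alpha}
\newcommand{\OX}{{\overline X}}
\newcommand{\nn}[1]{\|#1\|_{L^2}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assum}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[A short proof of the uniform-in-time mean-field limit]{A short proof of the uniform-in-time mean-field limit for rescaled Consensus-Based Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the uniform-in-time mean-field estimate of Huang and Kouhkouh for Consensus-Based Optimization (CBO) with a rescaled consensus point. The error in the consensus point is bounded, with a deterministic constant, by the errors in the averages of three Lipschitz functions. The theorem then follows from one It\^o computation and the formula for the variance of a sample mean. The initial law needs two finite moments instead of sixteen.
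\end{abstract}

\maketitle

\section{Introduction}

Consensus-Based Optimization (CBO) \cite{PTTM,CCTT} is a derivative-free method for minimizing a function $f:\RR^d\to\RR$ that may be neither convex nor smooth. A population of particles explores the space at random while drifting towards a weighted average of its positions. For a probability measure $\mu$ and a parameter $\alpha>0$, this average is the \emph{consensus point}
\[
\mm(\mu):=\frac{\int_{\RR^d}x\,e^{-\alpha f(x)}\,\mu(\rd x)}{\int_{\RR^d}e^{-\alpha f(x)}\,\mu(\rd x)} .
\]

In the \emph{rescaled} model studied by Huang and Kouhkouh \cite{HK}, the consensus point is multiplied by a factor $\kappa\in(0,1)$. The particles, indexed by $i\in[N]:=\{1,\dots,N\}$, solve
\begin{equation}\label{particle}
\rd X^i_t=-\lambda\big(X^i_t-\kappa\,\mm(\rho^N_t)\big)\rd t+\sigma\Big(\delta I_d+D\big(X^i_t-\kappa\,\mm(\rho^N_t)\big)\Big)\rd B^i_t .
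\end{equation}
Here $\lambda,\sigma>0$, $\delta\ge0$, $D(x):=\mathrm{diag}(|x_1|,\dots,|x_d|)$, and $\rho^N_t$ is the empirical measure of $X^1_t,\dots,X^N_t$. The $B^i$ are independent Brownian motions in $\RR^d$. The $X^i_0$ are i.i.d.\ with law $\rho_0$ and independent of the Brownian motions. Standard CBO corresponds to $\kappa=1$ and $\delta=0$.

The method is usually analyzed through its mean-field dynamics
\begin{equation}\label{meanfield}
\rd \OX_t=-\lambda\big(\OX_t-\kappa\,\mm(\rho_t)\big)\rd t+\sigma\Big(\delta I_d+D\big(\OX_t-\kappa\,\mm(\rho_t)\big)\Big)\rd B_t ,
\end{equation}
where $\rho_t:=\mathrm{Law}(\OX_t)$. We write $\OX^1,\dots,\OX^N$ for the independent copies of $\OX$ that start from $X^1_0,\dots,X^N_0$ and are driven by $B^1,\dots,B^N$. To transfer long-time results from \eqref{meanfield} to \eqref{particle}, one needs an estimate of the form
\begin{equation}\label{goal}
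\sup_{t\ge0}\,\max_{i\in[N]}\,\EE\big[|X^i_t-\OX^i_t|^2\big]\le \frac{C_{\rm MFL}}{N}.
\end{equation}

\subsection{Related results}

The synchronous coupling above is classical \cite{Sz}, and so is its use with a confining drift to obtain bounds uniform in time \cite{Mal}. The difficulty particular to CBO is that $\mm$ is not globally Lipschitz.

On bounded time intervals, the mean-field limit was obtained without a rate in \cite{HQ}, and with a rate on an event of high probability in \cite{FKR}. Gerber, Hoffmann and Vaes \cite{GHV} removed the restriction to an event. They combined a Wasserstein stability estimate for $\mm$, a bound on the probability of large excursions, and a theorem of Doukhan and Lang on moments of ratios \cite{DL}. Haug \cite{Haug} has recently applied their scheme to other variants of CBO. In both works the mean-square rate $N^{-1}$ requires at least six moments.

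The estimate \eqref{goal} is due to Huang and Kouhkouh \cite[Theorem 2.8]{HK}, for $\rho_0$ with sixteen moments, $\lambda$ large and $\kappa$ small. Their proof uses the three tools just listed, together with uniform-in-time moment bounds for both \eqref{particle} and \eqref{meanfield}, of order up to eight. We know of no other proof of their theorem. Later long-time results concern different settings.

\noindent\textbullet\; Gerber, Hoffmann, Kim and Vaes \cite{GHKV} treat standard CBO with a bounded, globally Lipschitz objective. They use the decay of centered moments and concentration inequalities. Choi, Lee and Song \cite{CLS} adapt this approach to a regularized weight. Kinetic and minimax models are treated in \cite{HHK} and \cite{BDEZ}.

\noindent\textbullet\; Bayraktar, Ekren and Zhou \cite{BEZ} prove weak propagation of chaos for a model confined to a bounded domain. For a variant with fixed noise, Bianchi, Dragomir and Priser \cite{BDP} bound the error in the consensus point by the coupling error plus a sampling error, again by distinguishing events.

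\subsection{A key observation}

The stability estimate of \cite[Corollary 3.3]{GHV} reads $|\mm(\mu)-\mm(\rho)|\le C\,W_2(\mu,\rho)$, where $C$ depends on a moment of $\rho$ but not on $\mu$. It cannot be applied directly to $\rho^N_t$ and $\rho_t$ without losing the rate, since empirical measures generally converge in $W_2$ more slowly than $N^{-1/2}$. In \cite{GHV,HK} it is therefore applied with $\rho$ equal to the empirical measure of the $\OX^i_t$. The constant $C$ is then random, and this is what calls for excursion events and high moments.

We replace the Wasserstein distance by three linear statistics. Let $\underline f:=\min f$ and $w:=e^{-\alpha(f-\underline f)}\in(0,1]$, and set
\begin{equation}\label{phi}
\varphi_1(x):=x\,w(x),\qquad \varphi_2(x):=w(x),\qquad \varphi_3(x):=|x| .
\end{equation}
Writing $\mu(\varphi):=\int\varphi\,\rd\mu$, we have $\mm(\mu)=\mu(\varphi_1)/\mu(\varphi_2)$. With $\Delta_k:=\mu(\varphi_k)-\rho(\varphi_k)$, it follows that
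\begin{equation}\label{ratio}
\rho(w)\,\big(\mm(\mu)-\mm(\rho)\big)=\Delta_1-\mm(\mu)\,\Delta_2 .
\end{equation}
This identity is standard in particle filtering and importance sampling \cite{CD,APSS}, where it is used for weighted averages of bounded functions. Our factor $\mm(\mu)$ is unbounded. However, it grows at most linearly in $|\Delta_3|$, and it multiplies $\Delta_2\in[-1,1]$. Hence the right-hand side of \eqref{ratio} is at most a constant times $|\Delta_1|+|\Delta_2|+|\Delta_3|$, however far $\mu$ is from $\rho$. Each $\Delta_k$ is sampled at the Monte Carlo rate, so we can take for $\rho$ the deterministic law $\rho_t$.

\subsection{Main contribution}

We prove \eqref{goal} for every $\rho_0$ with a finite second moment, $\lambda\ge2\sigma^2$ and small $\kappa$ (Theorem \ref{main}). This contains the theorem of \cite{HK}; see Remark \ref{compare}. The proof needs no excursion event, no theorem on ratios, no moment above the second, and no uniform moment bound for the interacting particles. Every property of $\mm$ that we use is proved below. From stochastic analysis we take only It\^o calculus and the textbook existence theorem for stochastic differential equations.

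\section{The uniform-in-time mean-field estimate}

The hypotheses on the objective function are those of \cite{HK}.

\begin{assum}\label{assum}
The function $f:\RR^d\to\RR$ has a minimum $\underline f$, and there are constants $s\ge0$ and $L_f,\ell,c_\ell,C_\ell,c_u,C_u>0$ such that, for all $x,y\in\RR^d$,
\begin{enumerate}
\item $|f(x)-f(y)|\le L_f(1+|x|+|y|)^s|x-y|$;
\item $c_\ell|x|^\ell-C_\ell\le f(x)-\underline f\le c_u|x|^\ell+C_u$.
\end{enumerate}
\end{assum}

This assumption is in force throughout. We write $\mathscr P_p(\RR^d)$ for the probability measures with a finite $p$-th moment, $\|\cdot\|$ for the Frobenius norm, and $\nn{Y}:=\EE[|Y|^2]^{1/2}$.

We begin with the estimates on $\mm$. Growth bounds like \eqref{growth} are known from \cite[Lemma 3.3]{CCTT} and \cite[Appendix A]{GHV}. We obtain ours from the classical argument for Chebyshev's association inequality.

\begin{lemma}\label{lem:basic}
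The functions $\varphi_1,\varphi_2$ in \eqref{phi} are bounded, and $\varphi_1,\varphi_2,\varphi_3$ are $K$-Lipschitz for some $K\ge1$ depending only on $\alpha$ and the constants in Assumption \ref{assum}. Moreover, with $A:=\big((c_u+C_u+C_\ell)/c_\ell\big)^{1/\ell}\ge1$,
\begin{equation}\label{growth}
|\mm(\mu)|\le A\big(1+\mu(|\cdot|)\big)\qquad\forall\,\mu\in\mathscr P_1(\RR^d).
\end{equation}
\end{lemma}

\begin{proof}
The function $f$ is locally Lipschitz, with $|\nabla f(x)|\le L_f(1+2|x|)^s$ a.e. Thus $\varphi_1,\varphi_2$ are locally Lipschitz, and they and their derivatives (in operator norm) are bounded a.e.\ by
\[
(1+\alpha L_f)(1+2|x|)^{s+1}\,e^{\alpha(C_\ell-c_\ell|x|^\ell)} .
\]
We take for $K$ the supremum of this expression, which is finite and at least $1$.

Next let $g:=\big((f-\underline f+C_\ell)/c_\ell\big)^{1/\ell}$. Assumption \ref{assum}(2) gives $|x|\le g(x)\le A(1+|x|)$ for all $x$, which also shows that $A\ge1$. Since $g$ increases with $f$ and $w$ decreases with $f$,
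\[
\big(g(x)-g(y)\big)\big(w(x)-w(y)\big)\le0 .
\]
Integrating against $\mu\otimes\mu$ gives $\mu(gw)\le\mu(g)\mu(w)$. Hence $|\mm(\mu)|\le\mu(gw)/\mu(w)\le\mu(g)$, and \eqref{growth} follows.
\end{proof}

From now on we fix $\rho_0\in\mathscr P_2(\RR^d)$ and set
\begin{equation}\label{constants}
R:=1+2\rho_0(|\cdot|^2)^{1/2}+2\delta\sqrt d,\qquad L:=6KA(1+R)\,e^{\alpha(c_u(2R)^\ell+C_u)} .
\end{equation}

\begin{lemma}\label{lem:key}
If $\mu,\rho\in\mathscr P_1(\RR^d)$ and $\rho(|\cdot|)\le R$, then
\[
|\mm(\mu)-\mm(\rho)|\le\frac{L}{3K}\sum_{k=1}^3|\mu(\varphi_k)-\rho(\varphi_k)| .
\]
\end{lemma}

\begin{proof}
By \eqref{growth} we have $|\mm(\mu)|\le A(1+R+|\Delta_3|)$. Since $|\Delta_2|\le1$, the identity \eqref{ratio} gives
\[
\rho(w)\,|\mm(\mu)-\mm(\rho)|\le|\Delta_1|+A(1+R)|\Delta_2|+A|\Delta_3|\le A(1+R)\sum_{k=1}^3|\Delta_k| .
\]
By Markov's inequality, $\rho$ gives mass at least $\frac12$ to the ball $\{|x|\le2R\}$. Therefore $\rho(w)\ge\frac12e^{-\alpha(c_u(2R)^\ell+C_u)}$.
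\end{proof}

We turn to the dynamics. The next lemma serves only to show that the quantities we estimate are finite. The existence of a solution to \eqref{meanfield} is checked in Remark \ref{existence}.

\begin{lemma}\label{lem:finite}
The system \eqref{particle} has a unique strong solution. This solution, and any solution of \eqref{meanfield} with initial law $\rho_0$, is bounded in $L^2$ on bounded time intervals.
\end{lemma}

\begin{proof}
Suppose that the coefficients of a stochastic differential equation are continuous, and are locally Lipschitz and of linear growth in space, uniformly on $[0,T]$. Then every $L^2$ initial datum gives a unique strong solution, whose supremum over $[0,T]$ is in $L^2$ \cite[Section 2.3]{Mao}. By Lemma \ref{lem:basic}, this applies to \eqref{particle}. It also applies to \eqref{meanfield} with $\mm(\rho_t)=\EE[\varphi_1(\OX_t)]/\EE[\varphi_2(\OX_t)]$ regarded as a given function of $t$, which is continuous by dominated convergence.
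\end{proof}

One computation will give both the moment bound and the coupling estimate.

\begin{lemma}\label{lem:ito}
Let $c\ge0$, and let $Z,u,G$ be continuous adapted processes such that
\[
\rd Z_t=-\lambda(Z_t-u_t)\,\rd t+G_t\,\rd B_t,\qquad \|G_t\|^2\le\lambda\big(|Z_t-u_t|^2+c^2\big).
\]
Then, for every $T\ge0$,
\begin{equation}\label{ito}
\sup_{t\le T}\nn{Z_t}\le\nn{Z_0}+c+\sup_{t\le T}\nn{u_t}.
\end{equation}
\end{lemma}

\begin{proof}
It\^o's formula and the identity $|z|^2-2z\cdot(z-u)=|u|^2-|z-u|^2$ give
\[
\rd\big(e^{\lambda t}|Z_t|^2\big)=e^{\lambda t}\Big(\lambda|u_t|^2-\lambda|Z_t-u_t|^2+\|G_t\|^2\Big)\rd t+2e^{\lambda t}Z_t\cdot G_t\,\rd B_t .
\]
The drift is at most $\lambda e^{\lambda t}(|u_t|^2+c^2)$. Localizing the stochastic integral and using Fatou's lemma, we get
\[
\nn{Z_t}^2\le e^{-\lambda t}\nn{Z_0}^2+\int_0^t\lambda e^{-\lambda(t-r)}\big(\nn{u_r}^2+c^2\big)\,\rd r .
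\]
The kernel has mass at most $1$, so \eqref{ito} follows.
\end{proof}

The only uniform moment bound we need is the following version of \cite[Theorem 2.4]{HK} and \cite[Theorem 2.6]{HKS}.

\begin{lemma}\label{lem:moment}
If $\lambda\ge2\sigma^2$ and $\kappa A\le\frac12$, then $\nn{\OX_t}\le R$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Let $M_T:=\sup_{t\le T}\nn{\OX_t}$, which is finite by Lemma \ref{lem:finite}. Since $\sigma^2\|\delta I_d+D(y)\|^2\le\lambda(|y|^2+\delta^2d)$ for all $y$, Lemma \ref{lem:ito} applies with $Z=\OX$, $u_t=\kappa\,\mm(\rho_t)$ and $c=\delta\sqrt d$. Together with \eqref{growth}, it gives
\[
M_T\le\nn{\OX_0}+\delta\sqrt d+\tfrac12(1+M_T),
\]
that is, $M_T\le R$.
\end{proof}

We can now state and prove the mean-field estimate.

\begin{theorem}\label{main}
Let $f$ satisfy Assumption \ref{assum}, let $\rho_0\in\mathscr P_2(\RR^d)$, and define $R$ and $L$ by \eqref{constants}. Let $X^i$ and $\OX^i$ solve \eqref{particle} and \eqref{meanfield}, sharing their initial data and Brownian motions. If $\lambda\ge2\sigma^2$ and $0<\kappa\le\frac1{2L}$, then for every $N\ge1$
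\[
\sup_{t\ge0}\,\max_{i\in[N]}\,\EE\big[|X^i_t-\OX^i_t|^2\big]\le\frac{R^2}{N}.
\]
\end{theorem}

\begin{remark}\label{compare}
The statement in \cite[Theorem 2.8]{HK} takes $\rho_0\in\mathscr P_{16}(\RR^d)$, $\lambda$ large and $\kappa$ small, for instance $\lambda>3\sigma^2$ and $\kappa<\frac1{2(1+L)}$. There $L$ is an unspecified constant determined by $f$, $\alpha$ and a uniform moment bound. Theorem \ref{main} gives that statement, with the value \eqref{constants} for $L$ and with $C_{\rm MFL}=R^2$. Neither constant depends on $t,N,\lambda,\sigma$ or $\kappa$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{main}]
Fix $T>0$ and let $E_T:=\sup_{t\le T}\max_{i}\nn{X^i_t-\OX^i_t}$, which is finite by Lemma \ref{lem:finite}. Since $L\ge A$, Lemma \ref{lem:moment} gives $\rho_t(|\cdot|)\le\nn{\OX_t}\le R$.

For $t\le T$ and $k\in\{1,2,3\}$, write
\[
\rho^N_t(\varphi_k)-\rho_t(\varphi_k)=\frac1N\sum_{j=1}^N\big(\varphi_k(X^j_t)-\varphi_k(\OX^j_t)\big)+\frac1N\sum_{j=1}^N\big(\varphi_k(\OX^j_t)-\rho_t(\varphi_k)\big).
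\]
The first average has $L^2$ norm at most $KE_T$. The second is an average of centered i.i.d.\ terms, each with variance at most $\EE[|\varphi_k(\OX_t)-\varphi_k(0)|^2]\le K^2R^2$. Its $L^2$ norm is therefore at most $KR/\sqrt N$. Lemma \ref{lem:key}, applied to each realization of $\mu=\rho^N_t$ with $\rho=\rho_t$, now gives
\begin{equation}\label{consensus}
\nn{\mm(\rho^N_t)-\mm(\rho_t)}\le L\Big(E_T+\frac{R}{\sqrt N}\Big),\qquad t\le T.
\end{equation}

Next set $Z_t:=X^i_t-\OX^i_t$ and $u_t:=\kappa\big(\mm(\rho^N_t)-\mm(\rho_t)\big)$. Then $Z_0=0$ and $\rd Z_t=-\lambda(Z_t-u_t)\rd t+G_t\,\rd B^i_t$, where
\[
G_t=\sigma D\big(X^i_t-\kappa\,\mm(\rho^N_t)\big)-\sigma D\big(\OX^i_t-\kappa\,\mm(\rho_t)\big).
\]
Since $\|D(x)-D(y)\|\le|x-y|$, we have $\|G_t\|^2\le\sigma^2|Z_t-u_t|^2$. So Lemma \ref{lem:ito} applies with $c=0$ for each $i$, and by \eqref{consensus}
\[
E_T\le\kappa L\Big(E_T+\frac R{\sqrt N}\Big)\le\frac12\Big(E_T+\frac R{\sqrt N}\Big).
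\]
Hence $E_T\le R/\sqrt N$ for every $T$.
\end{proof}

We close with two complements, which are not used in the proof above.

\begin{remark}[Well-posedness of \eqref{meanfield}]\label{existence}
Under the hypotheses of Theorem \ref{main}, the fixed-point map of \cite{CCTT} is a contraction. Let $\mathcal U$ be the complete metric space of continuous curves $u:[0,\infty)\to\RR^d$ with $\sup_t|u_t|\le\frac12(1+R)$, under the uniform distance. For $u\in\mathcal U$, let $Y^u$ solve \eqref{meanfield} with $u_t$ in place of $\kappa\,\mm(\rho_t)$. Set $\Psi(u)_t:=\kappa\,\mm(\mathrm{Law}(Y^u_t))$, which is continuous in $t$ as in Lemma \ref{lem:finite}. Lemma \ref{lem:ito} gives
\[
\nn{Y^u_t}\le R,\qquad \nn{Y^u_t-Y^v_t}\le\sup_{r\ge0}|u_r-v_r|\qquad(u,v\in\mathcal U).
\]
The first bound and \eqref{growth} show that $\Psi$ maps $\mathcal U$ into itself. The second bound and Lemma \ref{lem:key} show that $\Psi$ is Lipschitz with constant $\kappa L\le\frac12$. Its fixed point yields a strong solution of \eqref{meanfield}. Conversely, for any solution the curve $t\mapsto\kappa\,\mm(\rho_t)$ lies in $\mathcal U$ by Lemma \ref{lem:moment} and is fixed by $\Psi$. So the solution is unique.
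\end{remark}

\begin{remark}[Smaller $\lambda$]
The condition $\lambda\ge2\sigma^2$ keeps the constants simple, but $\gamma:=\lambda-\sigma^2/2>0$ is enough. In each application of Lemma \ref{lem:ito} we have $\|G\|\le\sigma(|Z|+b)$ with $b:=|u|+c$. Therefore
\[
\gamma|Z|^2-2\lambda Z\cdot(Z-u)+\|G\|^2\le-\gamma|Z|^2+2(\lambda+\sigma^2)|Z|\,b+\sigma^2b^2\le\gamma\,\Gamma^2b^2,
\]
where $\Gamma^2:=(\lambda+\sigma^2)^2/\gamma^2+\sigma^2/\gamma$. It\^o's formula for $e^{\gamma t}|Z_t|^2$ then gives \eqref{ito} with its last two terms multiplied by $\Gamma$. Consequently Theorem \ref{main} holds whenever $2\lambda>\sigma^2$, provided that $\delta$ is replaced by $\Gamma\delta$ in \eqref{constants} and $\kappa\le1/(2\Gamma L)$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{APSS} S.~Agapiou, O.~Papaspiliopoulos, D.~Sanz-Alonso and A.~M.~Stuart, Importance sampling: intrinsic dimension and computational cost, \emph{Statist. Sci.} 32 (2017), 405--431.

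\bibitem{BDEZ} E.~Bayraktar, Z.~Ding, I.~Ekren and H.~Zhou, Uniform-in-time propagation of chaos for consensus-based minimax algorithm, arXiv:2602.14403.

\bibitem{BEZ} E.~Bayraktar, I.~Ekren and H.~Zhou, Uniform-in-time weak propagation of chaos for consensus-based optimization, arXiv:2502.00582.

\bibitem{BDP} P.~Bianchi, R.-A.~Dragomir and V.~Priser, Consensus-based optimization beyond finite-time analysis, arXiv:2509.12907.

\bibitem{CCTT} J.~A.~Carrillo, Y.-P.~Choi, C.~Totzeck and O.~Tse, An analytical framework for consensus-based global optimization method, \emph{Math. Models Methods Appl. Sci.} 28 (2018), 1037--1066.

\bibitem{CLS} Y.-P.~Choi, S.~Lee and S.~Song, A modified Consensus-Based Optimization model: consensus formation and uniform-in-time propagation of chaos, arXiv:2511.19116.

\bibitem{CD} D.~Crisan and A.~Doucet, A survey of convergence results on particle filtering methods for practitioners, \emph{IEEE Trans. Signal Process.} 50 (2002), 736--746.

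\bibitem{DL} P.~Doukhan and G.~Lang, Evaluation for moments of a ratio with application to regression estimation, \emph{Bernoulli} 15 (2009), 1259--1286.

\bibitem{FKR} M.~Fornasier, T.~Klock and K.~Riedl, Consensus-based optimization methods converge globally, \emph{SIAM J. Optim.} 34 (2024), 2973--3004.

\bibitem{GHKV} N.~Gerber, F.~Hoffmann, D.~Kim and U.~Vaes, Uniform-in-time propagation of chaos for Consensus-Based Optimization, arXiv:2505.08669.

\bibitem{GHV} N.~J.~Gerber, F.~Hoffmann and U.~Vaes, Mean-field limits for Consensus-Based Optimization and Sampling, \emph{ESAIM Control Optim. Calc. Var.} 31 (2025), article 74; arXiv:2312.07373.

\bibitem{HHK} S.-Y.~Ha, F.~Hoffmann and D.~Kim, Uniform-in-time propagation of chaos for Kinetic Consensus-Based Optimization, arXiv:2605.20697.

\bibitem{Haug} K.~Haug, \emph{Quantitative mean-field limits for recent variants of Consensus-Based Optimization}, Master's thesis, Technical University of Munich, 2026; arXiv:2610.02901.

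\bibitem{HK} H.~Huang and H.~Kouhkouh, Uniform-in-time mean-field limit estimate for the Consensus-Based Optimization, \emph{ESAIM Control Optim. Calc. Var.} 31 (2025), article 69. Statements are numbered as in arXiv:2411.03986.

\bibitem{HKS} H.~Huang, H.~Kouhkouh and L.~Sun, Faithful global convergence for the rescaled Consensus-Based Optimization, arXiv:2503.08578.

\bibitem{HQ} H.~Huang and J.~Qiu, On the mean-field limit for the consensus-based optimization, \emph{Math. Methods Appl. Sci.} 45 (2022), 7814--7831.

\bibitem{Mal} F.~Malrieu, Logarithmic Sobolev inequalities for some nonlinear PDE's, \emph{Stochastic Process. Appl.} 95 (2001), 109--132.

\bibitem{Mao} X.~Mao, \emph{Stochastic Differential Equations and Applications}, 2nd ed., Horwood, Chichester, 2007.

\bibitem{PTTM} R.~Pinnau, C.~Totzeck, O.~Tse and S.~Martin, A consensus-based model for global optimization and its mean-field limit, \emph{Math. Models Methods Appl. Sci.} 27 (2017), 183--204.

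\bibitem{Sz} A.-S.~Sznitman, Topics in propagation of chaos, in \emph{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIX--1989}, Lecture Notes in Math. 1464, Springer, 1991, 165--251.

\end{thebibliography}

\end{document}
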